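# Distributed Information Bottleneck Without Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed representation learning, $K$ encoders separately compress views $X_1,\ldots,X_K$ so as to preserve information about a target $Y$. The optimal tradeoff between relevance and complexity is known when the views are independent given $Y$, and is open in general. We characterize it approximately for every discrete memoryless source. Let $\Delta^*$ be the optimal relevance over all block codes, $\Delta_{\rm SL}$ the single-letter (Berger-Tung) relevance at the same rates, and $C$ the total correlation of the views given $Y$. We prove that $\Delta_{\rm SL}\le\Delta^*\le\frac{e}{e-1}\Delta_{\rm SL}+C$, for all alphabets and all $K$. For two views the factor $e/(e-1)$ can be replaced by $1$. In general it cannot be replaced by anything below $18/17$: there are sources for which $C$ is negligible and block codes still gain a constant fraction of the relevance. The additive term is necessary as well. The guarantee is met by linear-Gaussian encoders for Gaussian models with correlated noise and, under a sum-complexity constraint, by an algorithm that trains one view at a time.

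## I. Introduction

A useful representation keeps what the data say about a target and discards the rest. The Information Bottleneck (IB) method [2] measures the first requirement by the *relevance* $I(Y;U)$ and the second by the *complexity* $I(X;U)$. Estella Aguerri and Zaidi [1] extended it to $K$ views that are encoded separately. Building on the solution by Courtade and Weissman [3] of the Chief Executive Officer (CEO) problem under logarithmic loss, they gave a single-letter formula for this distributed IB (DIB) problem. They evaluated it for Gaussian data and derived training algorithms from it.

These results require the views to be independent given the target. As noted in [1, Remark 4], the requirement can fail in practice, and the general problem is a longstanding open one. The algorithms can still be run, but nothing then relates their output to the optimum.

Without conditional independence, the inner and outer bounds of [5] do not match and come with no estimate of their gap. The single-letter scheme of Berger and Tung [4] can be beaten by codes that exploit algebraic structure [6] or common components [7]. Following the idea of [8], one can enlarge the target by a variable that makes the views exactly independent. This costs a conditional Wyner common information, which can be large even when the views share little mutual information.

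In this paper we bound the gap for arbitrary sources in terms of the conditional total correlation alone, and we show that the form of the bound is necessary. To our knowledge, no bound of this kind that is uniform in the alphabets and in $K$ was known.

### A. Example: Views with Correlated Noise

Sensors that observe the same scene often suffer related disturbances. Let $X_k=H_kY+N_k$, $k=1,2$, where $(N_1,N_2)$ consists of $d$ independent Gaussian pairs with correlation $\rho$. The results of [1] apply only at $\rho=0$. The dependence measure used below is $C=-\frac d2\log(1-\rho^2)$. It is of second order in $\rho$, and it stays fixed as the signal grows stronger.

### B. Main Contributions

- In Section III-A we prove, for every source and rate tuple, that
$$\Delta_{\rm SL}\le\Delta^*\le\frac{e}{e-1}\Delta_{\rm SL}+C.\tag{1}$$
The tool is a converse that turns any set of encoders into an upper bound on all block codes.
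- In Section III-B we show that the formula of [1], evaluated unchanged on a dependent source, satisfies a similar bound.
- In Section III-C we show that the factor in (1) is $1$ for two views. It is at least $18/17$ for three views with decoder side information, and for more views without it. Thus the exact theorem of [1], [3] is unstable under small conditional dependence.
- In Section III-D we prove (1) for linear-Gaussian encoders and correlated Gaussian noise.
- In Section IV we give an algorithm with a global guarantee.

We do not determine the best factor within $[18/17,\,e/(e-1)]$.

Several ingredients are borrowed. The way $1-1/e$ emerges follows the analysis of greedy submodular maximization [10], which was applied to the selection of conditionally independent sensors in [11]. We combine it with the Wyner-Ziv single-letterization [12]. The two-view proof uses the past-and-future conditioning of [13], [14]. Lemma 5 adapts the tensor-product models of [15] to subspaces.

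### C. Notation

Logarithms are to base 2. We write $\mathcal K=\{1,\ldots,K\}$, $X_{\mathcal S}=(X_k)_{k\in\mathcal S}$, $\mathbf R=(R_1,\ldots,R_K)$ and $R(\mathcal S)=\sum_{k\in\mathcal S}R_k$. The sequence $Z^n$ without its $i$-th entry is $Z_{\setminus i}$. The conditional total correlation is
$$\mathsf C(X_{\mathcal K}|W)=\sum_kH(X_k|W)-H(X_{\mathcal K}|W).$$

## II. Problem Formulation

Let $(Y,X_0,X_1,\ldots,X_K)$ have an arbitrary pmf on finite alphabets, and consider $n$ i.i.d. copies. Encoder $k\in\mathcal K$ maps $X_k^n$, possibly with private randomness, to a description $J_k$ that takes at most $2^{nR_k}$ values. As in [9], the decoder may have side information $X_0^n$. The model of [1] is the case of constant $X_0$.

**Definition 1.** A tuple $(\Delta,\mathbf R)$ is achievable if $\Delta\le\frac1nI(Y^n;J_{\mathcal K}|X_0^n)$ for some such code. The *relevance-complexity function* $\Delta^*(\mathbf R)$ is the largest $\Delta$ for which $(\Delta,\mathbf R)$ is in the closure of the achievable tuples.

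We measure the dependence among the views by
$$C:=\mathsf C(X_{\mathcal K}|Y,X_0).\tag{2}$$
It vanishes exactly when the views are conditionally independent. For $K=2$ it equals $I(X_1;X_2|Y,X_0)$.

**Definition 2.** A *representation* is a tuple $(T,U_{\mathcal K})$ of finite random variables with joint pmf
$$p(t)\,p(y,x_0,x_{\mathcal K})\prod_kp(u_k|x_k,t).\tag{3}$$
Its relevance is $I(Y;U_{\mathcal K}|X_0,T)$. It is *feasible* for $\mathbf R$ if
$$R(\mathcal S)\ge I(X_{\mathcal S};U_{\mathcal S}|U_{\mathcal S^c},X_0,T)\quad\text{for all }\mathcal S\subseteq\mathcal K.\tag{4}$$
Consider the tuples $(\Delta,\mathbf R)$ such that some representation feasible for $\mathbf R$ has relevance at least $\Delta$. Then $\Delta_{\rm SL}(\mathbf R)$ is the largest $\Delta$ for which $(\Delta,\mathbf R)$ is in their closure.

The function $\Delta_{\rm SL}$ is nonnegative, nondecreasing, concave and upper semicontinuous. The Berger-Tung theorem [4], with $X_0$ treated as a losslessly described source, gives $\Delta_{\rm SL}\le\Delta^*$. Equality holds when $C=0$ [3], [9].

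## III. Relevance-Complexity Tradeoffs

### A. Arbitrary Sources

Fix a representation and let $Z=(X_0,T,U_{\mathcal K})$. For $s\ge0$, define
$$\gamma_k(s):=\sup_{P_{V|X_k,T}}\big[I(Y;V|Z)-sI(X_k;V|Z)\big].\tag{5}$$
This is a single-view IB problem. It measures what encoder $k$ alone could gain by sending one more feature $V$ at price $s$ per bit.

**Lemma 1.** For every representation, every $\mathbf R$ and all $s_1,\ldots,s_K\ge0$,
$$\Delta^*(\mathbf R)\le I(Y;U_{\mathcal K}|X_0,T)+\sum_k\big[s_kR_k+\gamma_k(s_k)\big]+C.\tag{6}$$

*Proof:* See Section V-A.

The representation in (6) need not be feasible for $\mathbf R$. Applying the lemma along the whole single-letter tradeoff curve gives the main result.

**Theorem 1.** For every source, every $\mathbf R$ and every $t>0$,
$$\Delta_{\rm SL}(t\mathbf R)\ge(1-e^{-t})\big(\Delta^*(\mathbf R)-C\big).\tag{7}$$
In particular, (1) holds.

*Proof:* See Section V-B.

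**Remark 1.** By (7), multiplying the rates by $\ln(1/\eta)$ lets single-letter encoders collect a fraction $1-\eta$ of $\Delta^*(\mathbf R)-C$.

**Remark 2.** If many views share a nuisance variable $W$, then $C$ may grow with $K$. Applying (1) to the target $(Y,W)$ gives, for every $W$,
$$\Delta^*\le\tfrac{e}{e-1}\big[\Delta_{\rm SL}+I(X_{\mathcal K};W|Y,X_0)\big]+\mathsf C(X_{\mathcal K}|Y,W,X_0).$$

**Remark 3.** An additive term proportional to $C$ is needed, whatever the factor. Let $X_1$ be uniform on $\mathbb F_q$. Independently, let $Y$ be uniform on $\mathbb F_q$ if a coin of bias $p$ shows heads, and zero otherwise. Put $X_2=X_1+Y$, so that $C=\log q$.

At $R_1=R_2=H(Y)\ge p\log q$, linear codes [6] give $\Delta^*=H(Y)$. Conditioning on the coin gives $I(Y;U_1,U_2|T)\le1+pI(X_2;U_2|T)$, so $\Delta_{\rm SL}\le1+2pH(Y)$. For any $\alpha\ge1$, the choice $p=1/(4\alpha)$ yields $\Delta^*-\alpha\Delta_{\rm SL}\ge C/(8\alpha)-\alpha$.

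### B. The Variational Objective

The algorithms of [1] are derived from the formula
$$\Delta_{\rm DIB}(\mathbf R):=\sup\ \min_{\mathcal S\subseteq\mathcal K}\Big\{\sum_{k\in\mathcal S}\big[R_k-I(X_k;U_k|Y,X_0,T)\big]+I(Y;U_{\mathcal S^c}|X_0,T)\Big\},\tag{8}$$
where the supremum is over representations. Its penalty terms give the per-view regularizer of the variational DIB cost. The formula keeps an operational meaning for dependent views.

**Proposition 1.** For every source, $\Delta_{\rm SL}-C\le\Delta_{\rm DIB}\le\Delta_{\rm SL}$. Hence
$$\Delta_{\rm DIB}\le\Delta^*\le\tfrac e{e-1}(\Delta_{\rm DIB}+C)+C.$$

*Proof:* See Section V-C.

### C. Two Views and Three Views

Since $\Delta^*=\Delta_{\rm SL}$ when $C=0$, one might expect a purely additive bound. This is correct for two views.

**Theorem 2.** If $K=2$, then $\Delta^*(\mathbf R)\le\Delta_{\rm SL}(\mathbf R)+C$.

*Proof:* See Section V-D.

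It is false for three.

**Theorem 3.** For every $\eta>0$ there are a source with $K=3$ and rates $\mathbf R$ such that $\Delta^*(\mathbf R)>0$,
$$C\le\eta\,\Delta^*(\mathbf R)\qquad\text{and}\qquad\Delta_{\rm SL}(\mathbf R)\le\Big(\frac{17}{18}+\eta\Big)\Delta^*(\mathbf R).$$
The same holds with constant $X_0$ for some larger $K$. Consequently, no universal bound $\Delta^*\le\alpha\Delta_{\rm SL}+\beta C$ holds with $\alpha<18/17$ and $\beta<\infty$.

*Proof:* See Section V-E.

**Remark 4.** The gain in Theorem 3 differs from that of [6], which relies on strong conditional dependence. Here the encoders use the weak dependence in one sample to choose nonredundant descriptions of another. Two samples serve each other in this way and share the cost.

### D. Relevance-Complexity for the Vector Gaussian Model

Let $X_0$ be constant, let $Y$ be a real Gaussian vector, and let $X_k=H_kY+N_k$. The noise $(N_1,\ldots,N_K)$ is Gaussian and independent of $Y$. Its covariance $\Sigma\succ0$ is arbitrary, with diagonal blocks $\Sigma_k$. Then
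$$C=\frac12\log\frac{\prod_k|\Sigma_k|}{|\Sigma|}.$$
Define $\Delta_{\rm G}$ as in Definition 2, using only encoders $U_k=A_{k,T}X_k+N_k'$ with finite $T$ and independent standard Gaussian vectors $N_k'$.

**Theorem 4.** For this model, (1) and (7) hold with $\Delta_{\rm G}$ in place of $\Delta_{\rm SL}$.

*Proof:* See Section V-B.

## IV. Greedy DIB Algorithm

Computing $\Delta_{\rm SL}$ is a nonconvex problem over $K$ encoders, and the convergence analysis of [1] concerns stationary points. Under a sum-complexity constraint, the guarantee (7) can be reached by solving single-view problems only.

**Algorithm 1 (Greedy DIB).**

1. **Inputs:** the source pmf and a tolerance $\delta>0$.
2. **Initialization:** all $U_k$ are constant, $Z=X_0$, and $(\rho,\Delta)=(0,0)$.
3. Among all $k$ and $P_{V|X_k}$ with $I(Y;V|Z)\ge\delta$, maximize $\big(I(Y;V|Z)-\delta\big)/I(X_k;V|Z)$. Stop if there is no candidate.
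4. Add $\big(I(X_k;V|Z),\,I(Y;V|Z)\big)$ to $(\rho,\Delta)$. Append $V$ to $U_k$ and to $Z$. Return to step 3.

By the support lemma [18], one may take $|\mathcal V|\le|\mathcal X_k|+1$. The denominator in step 3 is at least $\delta$, so the maximum is attained. Let $\Delta_{\rm gr}(\rho)$ interpolate the visited points linearly and stay constant after the last one. By Lemma 2 below and time-sharing, it is achievable with sum complexity $\rho$.

**Proposition 2.** Algorithm 1 makes at most $H(Y)/\delta$ updates. For all $\rho\ge0$ and $\mathbf R\ne0$,
$$\Delta_{\rm gr}(\rho)\ge\big(1-e^{-\rho/R(\mathcal K)}\big)\big(\Delta^*(\mathbf R)-C-K\delta\big).$$

*Proof:* Each update adds at least $\delta$ to the relevance. Put $\Lambda=\Delta^*(\mathbf R)-C-K\delta$. If $s$ is the maximum in step 3, then $\gamma_k(s)\le\delta$ for every $k$, so Lemma 1 gives $\Lambda\le\Delta+sR(\mathcal K)$. The next segment of $\Delta_{\rm gr}$ has slope at least $s$. At termination the same holds with $s=0$. Hence $\Delta_{\rm gr}'\ge(\Lambda-\Delta_{\rm gr})/R(\mathcal K)$ except at finitely many points, and integration gives the claim. ∎

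**Remark 5.** The proposition counts single-view optimizations and makes no claim about their running time. The single-view IB problem is itself NP-hard [17].

## V. Proofs

### A. Proof of Lemma 1

Suppose that the $U_k$ are produced from $(X_k,W)$ by independent channels. Then
$$\mathsf C(U_{\mathcal K}|W)+\mathsf C(X_{\mathcal K}|W,U_{\mathcal K})\le\mathsf C(X_{\mathcal K}|W).\tag{9}$$
Indeed,
$$\begin{aligned}\mathsf C(X_{\mathcal K}|W)-\mathsf C(X_{\mathcal K}|W,U_{\mathcal K})&=\sum_kI(X_k;U_{\mathcal K}|W)-I(X_{\mathcal K};U_{\mathcal K}|W)\\&\ge\sum_kI(X_k;U_k|W)-I(X_{\mathcal K};U_{\mathcal K}|W)=\mathsf C(U_{\mathcal K}|W).\end{aligned}$$

Take any code. Apply the representation to each of the $n$ samples, with fresh randomness, to obtain $Z^n$. Then
$$I(Y^n;J_{\mathcal K}|X_0^n)\le nI(Y;U_{\mathcal K}|X_0,T)+I(Y^n;J_{\mathcal K}|Z^n).$$
Subadditivity of $H(J_{\mathcal K}|Z^n)$ gives
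$$I(Y^n;J_{\mathcal K}|Z^n)\le\sum_kI(Y^n;J_k|Z^n)+\mathsf C(J_{\mathcal K}|Y^n,Z^n).$$
Two applications of (9) show that $\mathsf C(J_{\mathcal K}|Y^n,Z^n)\le n\,\mathsf C(X_{\mathcal K}|Y,Z)\le nC$.

Fix $k$ and put $V_i=(J_k,Z_{\setminus i},Y^{i-1},X_k^{i-1})$. This variable depends on the variables at time $i$ only through $X_{k,i}$, so it is admissible in (5). By the chain rule and independence across time,
$$I(Y^n;J_k|Z^n)\le\sum_iI(Y_i;V_i|Z_i),$$
$$nR_k\ge I(X_k^n,Y^n;J_k|Z^n)\ge\sum_iI(X_{k,i};V_i|Z_i).$$
Therefore $I(Y^n;J_k|Z^n)\le n[s_kR_k+\gamma_k(s_k)]$. Summing over $k$ bounds the relevance of the code by the right side of (6). That side is continuous in $\mathbf R$, so the bound passes to the closure. ∎

### B. Proof of Theorems 1 and 4

**Lemma 2.** Let a representation be feasible for $\mathbf R$, and draw $V$ from $P_{V|X_k,T}$. Replacing $U_k$ by $(U_k,V)$ increases the relevance by $I(Y;V|Z)$. The result is feasible once $R_k$ is increased by $I(X_k;V|Z)$.

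*Proof:* The first claim is the chain rule. If $k\in\mathcal S$, the right side of (4) increases by $I(X_{\mathcal S};V|Z)=I(X_k;V|Z)$. If $k\notin\mathcal S$, write that side as $H(U_{\mathcal S}|U_{\mathcal S^c},X_0,T)-H(U_{\mathcal S}|X_{\mathcal S},T)$. Conditioning on $V$ cannot increase the first term and leaves the second unchanged. ∎

By monotonicity of $\Delta^*$ and upper semicontinuity of $\Delta_{\rm SL}$, it suffices to prove (7) when all $R_k>0$. Let $f(t)=\Delta_{\rm SL}(t\mathbf R)$. Fix $t>0$ and a supergradient $\mathbf s\ge0$ of $\Delta_{\rm SL}$ at $t\mathbf R$, so that
$$\Delta_{\rm SL}(\mathbf R')\le f(t)+\mathbf s\cdot(\mathbf R'-t\mathbf R)\quad\text{for all }\mathbf R'.\tag{10}$$
Choose representations feasible for $\mathbf R^{(j)}\to t\mathbf R$ whose relevances $I_j$ satisfy $\liminf I_j\ge f(t)$. By Lemma 2 and (10), for each $k$,
$$I_j+\gamma_k^{(j)}(s_k)\le f(t)+\mathbf s\cdot(\mathbf R^{(j)}-t\mathbf R).$$
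Since $\gamma_k^{(j)}\ge0$, it follows that $I_j\to f(t)$ and $\gamma_k^{(j)}(s_k)\to0$. Lemma 1 now gives
$$\Delta^*(\mathbf R)-C\le f(t)+\mathbf s\cdot\mathbf R.$$

Wherever $f$ is differentiable, (10) forces $f'(t)=\mathbf s\cdot\mathbf R$. Thus $(e^tf(t))'\ge e^t(\Delta^*(\mathbf R)-C)$ almost everywhere. The function $f$ is nonnegative and concave, hence locally absolutely continuous on $(0,\infty)$. Integration proves Theorem 1.

For Theorem 4, achievability is the Berger-Tung theorem with the usual discretization [18]. The proof of Lemma 1 applies with differential entropies for the continuous variables and arbitrary channels in (5).

We use the Gaussian IB theorem [16]: for jointly Gaussian $(X,Y)$, the supremum of $I(Y;V)-sI(X;V)$ over all $P_{V|X}$ equals the supremum over $V=AX+N'$ with $N'$ independent and standard Gaussian. Given $Z=z$, the pair $(X_k,Y)$ is Gaussian with a covariance that depends only on the value of $T$. Hence (5) is unchanged if we restrict it to $V=A_TX_k+N'$. Appending such a $V$ keeps the representation linear-Gaussian, so the argument above applies to $\Delta_{\rm G}$. ∎

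### C. Proof of Proposition 1

In this subsection, conditioning on $(X_0,T)$ is suppressed. For a representation, put
$$F_{\mathcal S}=R(\mathcal S)-I(X_{\mathcal S};U_{\mathcal S}|Y,U_{\mathcal S^c})+I(Y;U_{\mathcal S^c}).\tag{11}$$
The next lemma is a form of [5, Theorem 4]. We include a short proof.

**Lemma 3.** $\Delta_{\rm SL}(\mathbf R)=\sup\min_{\mathcal S}F_{\mathcal S}$, where the supremum is over all representations.

*Proof:* Under (4), every $F_{\mathcal S}$ is at least $I(Y;U_{\mathcal K})$. The supremum is continuous in $\mathbf R$, so it is at least $\Delta_{\rm SL}(\mathbf R)$.

For the reverse inequality we may assume that all $R_k>0$. Let $\mathbf s$ be a supergradient of $\Delta_{\rm SL}$ at $\mathbf R$. Order the encoders so that $s_1\le\cdots\le s_K$, and let $j$ be the number of $s_k$ below $1$. Put $\rho_k=I(X_{\mathcal K};U_k|U_1,\ldots,U_{k-1})$ for $k\le j$, and $\rho_k=0$ otherwise. By Lemma 2, the representation that keeps only $U_1,\ldots,U_j$ is feasible for $\boldsymbol\rho$.

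The chain rule gives
$$F_{\mathcal S}=R(\mathcal S)+I(X_{\mathcal K};U_{\mathcal S^c})-I(X_{\mathcal K};U_{\mathcal K}|Y).$$
Average this over $\mathcal S=\{k:s_k>x\}$, with $x$ uniform on $(0,1)$:
$$\begin{aligned}\min_{\mathcal S}F_{\mathcal S}&\le\mathbf s\cdot\mathbf R+\sum_{k\le j}(1-s_k)\rho_k-I(X_{\mathcal K};U_1,\ldots,U_j|Y)\\&=I(Y;U_1,\ldots,U_j)+\mathbf s\cdot(\mathbf R-\boldsymbol\rho)\\&\le\Delta_{\rm SL}(\boldsymbol\rho)+\mathbf s\cdot(\mathbf R-\boldsymbol\rho)\le\Delta_{\rm SL}(\mathbf R).\qquad∎\end{aligned}$$

The quantity $F_{\mathcal S}$ exceeds the corresponding term of (8) by
$$\sum_{k\in\mathcal S}H(U_k|Y)-H(U_{\mathcal S}|Y,U_{\mathcal S^c}).$$
This lies between $0$ and $\mathsf C(U_{\mathcal K}|Y)$, which is at most $C$ by (9). The proposition follows from Lemma 3 and Theorem 1. ∎

### D. Proof of Theorem 2

Take any code. Write $W=(Y,X_0)$ and $T_i=(W_{\setminus i},X_1^{i-1},X_{2,i+1}^n)$. The variable $T_i$ is independent of sample $i$. Given $T_i$ and sample $i$, the sequences $X_{1,i+1}^n$ and $X_2^{i-1}$ are independent, with laws that depend only on $T_i$. Hence $(T_i,J_1,J_2)$ is a representation of sample $i$.

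Choose $i$ uniformly, and set $T=(i,T_i)$ and $U_k=J_k$. Let $l$ denote the encoder other than $k$, and put $r_k=I(X_k;U_k|W,X_l,T)$. The chain rule gives
$$I(Y^n;J_{\mathcal S^c}|X_0^n)\le nI(Y;U_{\mathcal S^c}|X_0,T),\qquad I(X_k^n;J_k|W^n,X_l^n)=nr_k.$$
For the second identity with $k=1$, expand forward in time. The sequence $X_2^{i-1}$ can then be dropped from the conditioning, because $(W^{i-1},X_1^{i-1})$ is given. For $k=2$, expand backward.

Next,
$$H(J_{\mathcal S}|W^n,J_{\mathcal S^c})\ge\sum_{k\in\mathcal S}H(J_k|W^n,X_l^n)\ge n\sum_{k\in\mathcal S}r_k.$$
It follows that, for every $\mathcal S$,
$$\tfrac1nI(Y^n;J_1,J_2|X_0^n)\le\sum_{k\in\mathcal S}(R_k-r_k)+I(Y;U_{\mathcal S^c}|X_0,T).\tag{12}$$
The right side of (12) exceeds $F_{\mathcal S}$ by the following amounts:

- for $\mathcal S=\emptyset$, zero;
- for $\mathcal S=\{k\}$, $H(U_k|W,U_l,T)-H(U_k|W,X_l,T)\le I(U_k;X_l|W,T)\le C$;
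- for $\mathcal S=\{1,2\}$, $C-I(X_1;X_2|W,U_1,U_2,T)\le C$.

Lemma 3 and upper semicontinuity of $\Delta_{\rm SL}$ complete the proof. ∎

### E. Proof of Theorem 3

We construct sources indexed by an integer $m\to\infty$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over the encoders.

In outline, each encoder holds a table of encrypted pieces of the target. Disclosing one piece costs about $2L$ bits. Three pieces determine the target when they correspond to a triangle of a sparse graph. Arranging this costs single-letter encoders a further $2L$ bits, whereas a code on pairs of samples pays $3L/2$ bits per sample.

#### 1) Graphs and subspaces

Put $(\ell_0,\epsilon_0)=(m^5,m)$ and $(\ell_1,\epsilon_1)=(m^6,m^3)$.

**Lemma 4.** Let $m$ be large and $\sigma\in\{0,1\}$, and write $N=2^{\ell_\sigma}$ and $p=2^{-\epsilon_\sigma}$. There is a tripartite graph $\Gamma_\sigma$ on three copies of $\{0,1\}^{\ell_\sigma}$ with the following properties.

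(i) For a uniformly random triangle, all marginal probabilities lie in $[1/(2N),2/N]$. The joint pmf is at most $p^{-4}$ times the product of the marginals.

(ii) Any two vertices of this random triangle have maximal correlation at most $N^{-1/4}$.

(iii) Let $\mu,\mu'$ be nonnegative weights on two different parts, each with total mass at most $1$ and entries at most $p^2$. Then $\sum_{a\sim a'}\mu(a)\mu'(a')\le2p$, where the sum is over adjacent pairs.

*Proof:* Include each edge independently with probability $p=N^{-o(1)}$. The following events hold together with probability tending to one.

- Every degree into another part is within $N^{2/3}$ of $pN$. Any two vertices in different parts have a number of common neighbors within $N^{2/3}$ of $p^2N$. Both follow from Hoeffding's inequality.
- Each biadjacency matrix is within operator norm $N^{2/3}$ of $p\mathbf 1\mathbf 1^\top$. Indeed, a matrix with independent, centered, bounded entries has norm $O(\sqrt N)$ with high probability [19].
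- Any two sets of size $s=p^{-2}$ in different parts span at most $2ps^2$ edges. By Chernoff's bound, this fails with probability at most $3N^{2s}e^{-ps^2/3}\to0$.

Each vertex then lies in $(1+o(1))p^3N^2$ triangles, which gives (i).

The matrix that counts triangles through pairs of vertices in two parts is within norm $2N^{5/3}$ of $p^3N\mathbf 1\mathbf 1^\top$. Divide its rows and columns by the square roots of their sums. The maximal correlation is the second singular value of the result, so it is at most $3p^{-3}N^{-1/3}$. This gives (ii).

Weights as in (iii) are dominated by mixtures of uniform distributions on sets of size $s$. This gives (iii). ∎

**Lemma 5.** There is an integer $d$ such that, for every sufficiently large prime power $q$, the vertices $a$ of $\Gamma_0\sqcup\Gamma_1$ can be assigned subspaces $W_a\subset\mathbb F_q^{9d}$ of dimension $3d$ with these properties. The subspaces of every triangle span $\mathbb F_q^{9d}$. For nonadjacent $a,a'$, we have $\dim(W_a+W_{a'})\le5d$.

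*Proof:* Take the tensor product of one copy of $\mathbb F_q^3$ for each triangle, and call its dimension $9d$. Let $V_a$ be the product of the factors whose triangles contain $a$. There is at least one such factor by Lemma 4(i). Choose a matrix with $\dim V_a$ rows and $\frac13\dim V_a$ columns. Let $W_a$ be its column space tensored with all the other factors.

The subspaces of a given triangle span the whole space when a certain determinant is nonzero. This determinant is a polynomial in the matrix entries. It is not the zero polynomial: assign the three coordinate lines of that triangle's factor to its three vertices, each tensored with everything else. For large $q$, the product of these polynomials is nonzero at some point. At that point all the matrices have full column rank.

Distinct nonadjacent vertices use disjoint sets of factors. Their subspaces therefore intersect in dimension $d$, and their sum has dimension $5d$. ∎

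#### 2) The source

Take $q=2^h$, with $h$ a sufficiently large multiple of $m^7$. Set
$$D=3dh,\qquad L=m^2D,\qquad\theta=mD,\qquad\tau=4D/m,\qquad n_\sigma=L/\ell_\sigma.$$
Note that $\tau$, $\ell_1$ and $\log L$ are all $o(D)$. A *cell* is a pair $e=(k,v)$ with $k\in\{1,2,3\}$ and $v\in\{0,1\}^L$.

Draw a uniform *type* $\sigma\in\{0,1\}$ and write $\bar\sigma=1-\sigma$. Given $\sigma$, draw the following independently:

- strings $A_1,A_2,A_3\in\{0,1\}^L$, whose $n_\sigma$ blocks of length $\ell_\sigma$ form independent uniform triangles of $\Gamma_\sigma$;
- a uniform linear functional $\Theta$ on $\mathbb F_q^{9d}$, so that $H(\Theta)=3D$;
- a uniform index $G\in\{1,\ldots,n_{\bar\sigma}\}$;
- for each cell $e$, a uniform *address* $M_e\in\{0,1\}^{2L}$;
- for each cell $e$ and each $j\in\{0,1\}^{2L}$, a uniform *key* $\kappa_{e,j}\in\{0,1\}^D$.

For $e=(k,v)$, let $a_e$ be the $G$-th block of length $\ell_{\bar\sigma}$ of $A_k\oplus v$. We regard it as a vertex in part $k$ of the *other* graph $\Gamma_{\bar\sigma}$. Let $w_e\in\{0,1\}^D$ be the restriction of $\Theta$ to $W_{a_e}$, written in a fixed basis, and put
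$$B_e=w_e\oplus\kappa_{e,M_e}.\tag{13}$$
The *table* $F_k$ lists $(M_e,B_e)$ for the cells of encoder $k$. The source is
$$Y=(\Theta,G),\qquad X_0=(\sigma,\kappa),\qquad X_k=(\sigma,A_k,F_k).$$

By Lemma 4(i), the law of $(A_1,A_2,A_3)$ given $\sigma$ is at most $2^{4\epsilon_\sigma n_\sigma}\le2^\tau$ times the product of its marginals. Given $(Y,X_0)$, the view $X_k$ is equivalent to $A_k$ together with its independent addresses. Hence $C\le\tau=o(D)$.

We will also use an equivalent description. Given $\sigma$, the variables $Y$, $(A_1,A_2,A_3)$, $F_1$, $F_2$, $F_3$ are independent, and the tables are uniform. Given all of these, $\kappa$ is uniform subject to (13).

#### 3) A block code

All parties know the types, so they can pair samples of type 0 with samples of type 1. The expected number of unpaired samples is $O(\sqrt n)$.

For a pair $(i,i')$, encoder $k$ sends $v=A_{k,i}\oplus A_{k,i'}$. It also sends the entry of cell $(k,v)$ from each of its two tables. This takes $5L+2D$ bits per pair, so $R_k=5L/2+D$ suffices.

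Since $A_{k,i}\oplus v=A_{k,i'}$, the three cells sent for sample $i$ have vertices that form a triangle. The same is true for sample $i'$. The decoder removes the keys and, if told the triangle, would recover $\Theta_i$ by Lemma 5. A triangle takes at most $3\ell_1$ bits to describe. Therefore
$$\Delta^*(\mathbf R)\ge3D-3\ell_1=(3-o(1))D.\tag{14}$$

#### 4) The single-letter bound

We show that all encoders $P_{U_k|X_k}$ satisfy
$$I(Y;U_{\mathcal K}|X_0)\le(1+o(1))\frac D3\Big(1+\frac{I(X_{\mathcal K};U_{\mathcal K}|X_0)}L\Big).\tag{15}$$
The bound is affine, so we may condition on $\sigma$ throughout. Write $X=X_{\mathcal K}$, $U=U_{\mathcal K}$ and $c=\sum_kI(X_k;U_k)$. Let $P$ be the law of $(X,U)$, and let $Q$ be the product of the laws of the pairs $(X_k,U_k)$. Then $P\le2^{4\epsilon_\sigma n_\sigma}Q\le2^\tau Q$.

For a pmf $\pi$ on $\{0,1\}^{2L}$ and $\beta>2$,
$$\pi\{j:\pi(j)\ge2^{\beta-2L}\}\le\frac{D_{\rm KL}(\pi\|\mathrm{unif})}{\beta-2}.\tag{16}$$
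To see this, write the divergence as the sum of the nonnegative terms $\pi(j)\log(2^{2L}\pi(j))-(\pi(j)-2^{-2L})\log e$, and keep only the indicated $j$.

*Step 1: binning saves little rate.* Order the cells, and write $\kappa_e=(\kappa_{e,j})_j$. Let $\Omega$ be the list of all $w_e$. Let $\Omega_e$ consist of $U$, $\Omega$, and $(M_{e'},B_{e'},\kappa_{e'})$ for all $e'<e$. Since $M_e$ is independent of the components of $\Omega_e$ other than $U$, the chain rule gives
$$I(\kappa;U)\le\sum_eI(\kappa_e;\Omega_e),\qquad\sum_eI(M_e;\Omega_e)\le I(X;U)\le c.$$

Fix a value of $\Omega_e$, and let $\pi$ be the conditional law of $M_e$. Relative to the uniform law, $\kappa_e$ has a density that is a mixture of the densities $2^D\mathbf 1\{\kappa_{e,j}=z\}$, with $j$ distributed according to $\pi$.

Split the mixture according to whether $\pi(j)\ge2^{-3L/2}$, and let $\alpha$ be the weight of the part where this holds. That part has divergence at most $D$ from the uniform law. Densities with different $j$ are uncorrelated, so the other part has $\chi^2$-divergence at most $2^{D-3L/2}/(1-\alpha)$. By convexity, the whole mixture has divergence at most $\alpha D+2^{D-3L/2}\log e$.

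Bound $\alpha$ by (16) with $\beta=L/2$, and sum over the $3\cdot2^L$ cells. This gives $I(\kappa;U)\le Dc/(L/2-2)+1$. Also, $I(X;U)=c-\mathsf C(U)\ge c-\tau$ by (9). Hence
$$I(X;U|\kappa)=I(X;U)-I(\kappa;U)\ge(1-o(1))c-o(L).$$
If $c>8L$, then (15) follows from $H(Y)=(3+o(1))D$. From now on assume that $c\le8L$. It suffices to prove
$$I(Y;U|\kappa)\le\frac D3\Big(1+\frac cL\Big)+o(D).\tag{17}$$

*Step 2: only disclosed cells carry relevance.* For $e=(k,v)$, let $\pi_e$ be the law of $M_e$ given $U_k$. Call $e$ *open* if $\pi_e(M_e)\ge2^{-\theta}$, and let $\mathcal O$ be the set of open cells. By (16) and independence of the addresses,
$$(2L-\theta-2)\,\mathbb E|\mathcal O|\le\sum_e\mathbb ED_{\rm KL}(\pi_e\|\mathrm{unif})\le\sum_kI(F_k;U_k)\le c.\tag{18}$$
We claim that
$$I(Y;U|\kappa)\le h\,\mathbb E\dim\sum_{e\in\mathcal O}W_{a_e}+o(D).\tag{19}$$

Given $(Y,X,U)$, draw $\tilde\kappa$ uniformly subject to (13) in the open cells only. We first show that the laws of $(Y,U,\kappa)$ and $(Y,U,\tilde\kappa)$ are at total variation distance $o(1)$.

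Put $\lambda=\sqrt m$. Call $(x,u)$ *regular* if $P(x_k|u_k)\le2^{\lambda L}P(x_k)$ for each $k$. The negative part of an information density has mean less than one. Markov's inequality therefore bounds the probability of an irregular pair by $(c+3)/(\lambda L)=o(1)$.

Fix $y$. For given $x$, define
$$\phi_e^x(\kappa)=2^D\mathbf 1\{\kappa_{e,M_e}=B_e\oplus w_e\}-1.$$
The difference between the conditional densities of $\kappa$ and $\tilde\kappa$ is
$$\psi^{x,u}=\prod_e(1+\phi_e^x)-\prod_{e\in\mathcal O}(1+\phi_e^x)=\sum_{\mathcal B\not\subseteq\mathcal O}\ \prod_{e\in\mathcal B}\phi_e^x.$$
Under uniform $\kappa$, the functions $\phi$ have mean zero and are independent across cells. Moreover, $\mathbb E[\phi_e^x\phi_e^{x'}]$ vanishes unless $M_e=M_e'$, and its absolute value is at most $2^D-1$. With $\mathcal A=\{e:M_e=M_e'\}$, we obtain
$$\big|\mathbb E[\psi^{x,u}\psi^{x',u}]\big|\le2^{D|\mathcal A|}\mathbf 1\{\mathcal A\not\subseteq\mathcal O\}.$$

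Under $Q$, let $X'$ be a conditionally independent copy of $X$ given $U$. Put
$$\Xi=2^{D|\mathcal A|}\,\mathbf 1\{\mathcal A\not\subseteq\mathcal O\}\,\mathbf 1\{(X',U)\text{ is regular}\}.$$
Bounding the $L^1$ norm in $\kappa$ by the $L^2$ norm and using $P\le2^\tau Q$, we get
$$\sum_u\Big\|\sum_{x:\,(x,u)\text{ regular}}P(x,u)\psi^{x,u}\Big\|_1\le2^\tau\sum_uQ(u)\sqrt{\mathbb E_Q[\Xi|u]}\le2^\tau\sqrt{\mathbb E_Q\Xi}.$$

By (16) with $\beta=3$, together with (18),
$$Q(\mathcal A\not\subseteq\mathcal O)\le\sum_e\mathbb E\sum_{j:\,\pi_e(j)<2^{-\theta}}\pi_e(j)^2\le2^{-\theta}c+24\cdot2^{-L}\le9L\,2^{-\theta}.$$
On regular pairs, $Q(x'|u)\le2^{3\lambda L}Q(x')$. A union bound over sets of $b$ cells gives
$$Q\big(|\mathcal A|\ge b,\ (X',U)\text{ regular}\big)\le2^{3\lambda L}(3\cdot2^{-L})^b.$$
Consequently, for large $m$,
$$\mathbb E_Q\Xi\le2^{4\lambda D}\cdot9L\,2^{-\theta}+\sum_{b>4\lambda}2^{3\lambda L}(3\cdot2^{D-L})^b\le2^{-\theta/2}.$$
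Since $\tau=o(\theta)$, the total variation distance is $o(1)$.

Two laws at distance $\delta$ share a common component of weight $1-\delta$. Their conditional entropies of $Y$ therefore differ by at most $\delta\log|\mathcal Y|+1$. As $\log|\mathcal Y|=O(D)$, and $\Theta$ is independent of $(G,X,U)$,
$$I(Y;U|\kappa)\le I(Y;U,\tilde\kappa)+o(D)\le H(G)+I(\Theta;\tilde\kappa|G,X,U)+o(D).$$
Given $(G,X,U)$, the variable $\tilde\kappa$ depends on $\Theta$ only through its restriction to $\sum_{e\in\mathcal O}W_{a_e}$. This proves (19).

*Step 3: choosing adjacent vertices costs rate.* If encoder $k$ has an open cell, let $(k,v_k)$ be its first one. This cell is a function of $(U_k,F_k)$. Cut $A_k\oplus v_k$ into blocks $S_{k,g}$, $g=1,\ldots,n_{\bar\sigma}$, of length $\ell_{\bar\sigma}$. If there is no open cell, set every $S_{k,g}$ to a blank symbol.

Consider the conditional probability of the realized value of a nonblank $S_{k,g}$. We condition on $F_k$ when $\sigma=1$, and on $(F_k,S_{k,1},\ldots,S_{k,g-1})$ when $\sigma=0$. Call the block *exposed* if this probability exceeds $2^{-2\epsilon_{\bar\sigma}}$, and *hidden* otherwise.

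Given $U_k$, $F_k$ and the earlier blocks of $A_k$, at most $2^{2\epsilon_{\bar\sigma}}$ values of the $g$-th block of $A_k$ make $S_{k,g}$ exposed. Hence
$$H(A_k|U_k,F_k)\le\sum_g\Big[1+\ell_{\bar\sigma}-(\ell_{\bar\sigma}-2\epsilon_{\bar\sigma})\Pr(S_{k,g}\text{ exposed})\Big].$$
Lemma 4(i) gives $H(A_k|F_k)\ge L-n_\sigma$. Since $G$ is uniform and independent of $(X,U)$,
$$I(A_k;U_k|F_k)\ge L\Pr(S_{k,G}\text{ exposed})-o(L).$$
Let $r$ be the number of encoders for which $S_{k,G}$ is exposed. Combine the last bound with (18), noting that $\mathbb E|\mathcal O|=O(1)$:
$$c=\sum_k\big[I(F_k;U_k)+I(A_k;U_k|F_k)\big]\ge L\,\mathbb E\big[2|\mathcal O|+r\big]-o(L).\tag{20}$$

Next, fix $k\ne l$. We show that $S_{k,G}$ and $S_{l,G}$ are both hidden and adjacent only with probability $o(1)$. The two types need different arguments.

If $\sigma=1$, the blocks are vertices of $\Gamma_0$. The maximal correlation of a sequence of i.i.d. pairs equals that of one pair [20]. By Lemma 4(ii), that of $(A_k,A_l)$ is at most $2^{-\ell_1/4}$. Given the tables, the two blocks are outputs of separate channels from $A_k$ and $A_l$. Each of their joint probabilities thus exceeds the product of the marginals by at most $2^{-\ell_1/4}$. By Lemma 4(iii), the event has probability at most
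$$2^{1-\epsilon_0}+2^{2\ell_0-\ell_1/4}=o(1).$$

If $\sigma=0$, the blocks are vertices of $\Gamma_1$. Let $\zeta$ count the indices $g$ at which the two blocks are hidden and adjacent. Under $Q$, given the tables and all earlier blocks, index $g$ is counted with probability at most $2^{1-\epsilon_1}$, by Lemma 4(iii). Hence $\mathbb E_Q2^{\epsilon_1\zeta}\le3^{n_1}$. Jensen's inequality and $P\le2^{4\epsilon_0n_0}Q$ give
$$\frac{\mathbb E_P\zeta}{n_1}\le\frac{4\epsilon_0n_0+2n_1}{\epsilon_1n_1}=\frac4m+\frac2{m^3}.$$
The left side is the probability in question.

*Step 4: counting dimensions.* Suppose that no two hidden vertices $S_{k,G}$ are adjacent. Add the subspaces of the open cells one at a time, starting with the first cell of each encoder.

By Lemma 5, a later cell of an encoder adds at most $2d$ dimensions, because its vertex lies in the same part as that of the first cell. Among the first cells with hidden vertices, all but one also add at most $2d$. At most $r+1$ cells remain, and each adds at most $3d$. So
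$$\dim\sum_{e\in\mathcal O}W_{a_e}\le d\,(2|\mathcal O|+r+1).$$
By Step 3, the exceptional event has probability $o(1)$, and on it the dimension is at most $9d$. Since $dh=D/3$, inequalities (19) and (20) give (17). This proves (15).

#### 5) Completion of the proof

Being affine, (15) remains valid with time-sharing. At $R_k=5L/2+D$, constraint (4) gives $I(X_{\mathcal K};U_{\mathcal K}|X_0,T)\le(15/2+o(1))L$. Therefore
$$\Delta_{\rm SL}(\mathbf R)\le\Big(\frac{17}6+o(1)\Big)D.$$
Together with (14) and $C=o(D)$, this proves the claim for $K=3$.

To remove the side information, take $\nu$ copies of $(Y,X_1,X_2,X_3)$ that are independent given a single $X_0$. Give $X_0$ to one additional encoder, of rate $\log|\mathcal X_0|$, and keep the rate $5L/2+D$ for the other $3\nu$ encoders. Let the target consist of $X_0$ and all the copies of $Y$. The conditional total correlation is at most $\nu\tau$. The block code above achieves relevance at least $\nu(3D-3\ell_1)$.

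For any feasible representation, the groups are independent given $(X_0,T)$. Its relevance is therefore at most
$$H(X_0)+\sum_{i=1}^\nu I(Y^{(i)};U^{(i)}|X_0,T).$$
Apply (4) to the set of $3\nu$ original encoders. Conditioning on $X_0$ in place of the additional encoder's output can only decrease its right side. Thus
$$\sum_iI(X^{(i)};U^{(i)}|X_0,T)\le\nu(15L/2+3D).$$
By (15), the relevance is at most $H(X_0)+\nu(17/6+o(1))D$. Choosing $\nu$ with $H(X_0)\le\nu D/m$ completes the proof. ∎
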